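# Inexact Newton–Krylov methods without line search are of optimal order for ill-posed equations under a range condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the inexact Newton method with full steps and a truncated Krylov inner iteration. The inner iteration is GMRES for symmetric, possibly indefinite Jacobians, or CG on the normal equations for arbitrary Jacobians. No invertibility is assumed. The forcing terms lie in a fixed interval $[\eta,\bar\eta]\subset(0,1)$, and the method is stopped by the discrepancy principle with a factor $\tau>1/\eta$. Under the standard Lipschitz range condition and a source condition of order $0<\mu\le1$ with a small source element, we prove the optimal error bound $O(\delta^{\mu/(1+\mu)})$ at noise level $\delta$. In particular, Hanke's truncated Newton–CG method is of optimal order in this setting. Under the tangential cone condition with a small constant, both methods converge locally, and they converge globally if that condition holds on the whole space. Two examples show that the local cone condition gives no uniform rate and that the uniform rate saturates at $\mu=1$.

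*Keywords:* Inexact Newton method; GMRES method; Conjugate gradients; Ill-posed nonlinear equations; Order optimality

## 1. Introduction

We consider the nonlinear equation

$$g(x)=y,\tag{1.1}$$

where $g$ is a continuously differentiable map from an open subset of a real Hilbert space $X$ to a real Hilbert space $Y$, with Jacobian $H(x)=g'(x)$. The equation is *symmetric* if $X=Y$ and every $H(x)$ is self-adjoint. We suppose that a solution $x^\dagger$ exists and that we know data $y^\delta$ with $\|y^\delta-y\|\le\delta$.

Inexact Newton methods [2] solve each linearized equation up to a relative tolerance. Wang and Zhu [18] proposed, for symmetric equations with nonsingular Jacobians, to replace the line search by properties of the GMRES iterates and an acceptance rule. Their proposal raises the question of how much control the truncation of the Krylov iteration provides by itself. The hardest case is a Jacobian without a bounded inverse. A small residual then does not imply a small error, so truncation must also regularize.

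The benchmark is classical. Put $A=H(x^\dagger)$ and $|A|=(A^*A)^{1/2}$, and assume the source condition

$$x^\dagger-x_0=|A|^\mu w,\qquad \|w\|\le\Omega .\tag{1.2}$$

Even for linear ill-posed equations, no method guarantees an error of smaller order than $\Omega^{1/(1+\mu)}\delta^{\mu/(1+\mu)}$ [3]. Nemirovskii [13] proved that CG attains this order in the linear case. For minimal residual methods applied to linear problems, see [1,5,9,11].

For nonlinear equations, Hanke [6] introduced the truncated Newton–CG method and proved convergence without rates. Rieder [15] developed the general scheme REGINN, whose convergence under the tangential cone condition is treated in [12]. With CG as the inner iteration and under a Lipschitz range condition, Rieder [16] obtained rates of the suboptimal form $\delta^{(\mu-\mu_{\min})/(1+\mu)}$. The optimal order was later proved by Hanke [7] for the Levenberg–Marquardt scheme, and by Jin [10] for inner Landweber, implicit, asymptotic and Tikhonov regularization. These inner methods are all linear filters. To our knowledge, the CG case has remained open.

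The difficulty is that a Krylov residual polynomial depends on the right-hand side and need not be bounded by one on the spectrum. Losing a constant factor in each Newton step loses a power of $\delta$ overall. We prove the following, for both Newton–CG and symmetric Newton–GMRES, with parameters as in the abstract.

- Under the Lipschitz range condition, the optimal order holds for every $0<\mu\le1$ when $\Omega$ is small. For $\mu<1$, a range condition with a sufficiently small constant suffices, and general source conditions are allowed (Theorem 4.1 and Corollary 4.2).
- Under the tangential cone condition with a small constant, the methods are locally convergent regularization methods. They converge from every starting point if the condition holds everywhere (Corollary 4.3 and Theorem 4.4).

We regard CG as GMRES for a symmetric indefinite operator, so that one proof covers both methods. To step $j$ we attach a spectral scale $\sigma_j$. Up to a controlled defect, that step amplifies the error components below $\lambda\le\sigma_j$ by at most $1+C\lambda/\sigma_j$. The scales decrease geometrically, so the product of these factors is bounded independently of the number of steps.

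Section 2 describes the algorithm and Section 3 establishes its properties. Section 4 contains the convergence theorems, Section 5 gives two examples on their limits, and Section 6 concludes.

## 2. Preliminaries of the Krylov iterations and algorithm description

Let $K_k(T,b)=\operatorname{span}\{b,Tb,\dots,T^{k-1}b\}$. For the equation $Tv=b$, the $k$th GMRES iterate minimizes $\|b-Tv\|$ over $K_k(T,b)$. For self-adjoint $T$ it is the MINRES iterate. The $k$th CG iterate minimizes the same norm over $K_k(T^*T,T^*b)$. All Jacobian products are taken to be exact.

**Algorithm 2.1.** Choose $x_0$, numbers $0<\eta\le\bar\eta<1$ and $\tau>1/\eta$, and an inner iteration: CG, or GMRES if (1.1) is symmetric. For $n=0,1,\dots$:

1. Put $b_n=y^\delta-g(x_n)$, $\beta_n=\|b_n\|$ and $H_n=H(x_n)$. If $\beta_n\le\tau\delta$, set $N=n$ and stop.
2. Choose any $\eta_n\in[\eta,\bar\eta]$. Let $v_n$ be the first inner iterate with $\|b_n-H_nv_n\|\le\eta_n\beta_n$.
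3. Put $x_{n+1}=x_n+v_n$.

We set $N=\infty$ if the algorithm does not stop. Write

$$e_n=x^\dagger-x_n,\qquad c_0=\tfrac14(\eta-1/\tau),\qquad \gamma=\sqrt{(1+\bar\eta)/2}.$$

The letter $C$ denotes constants depending only on $\eta,\bar\eta,\tau$. Let $P_\lambda$ be the spectral projection of $|A|$ for $[0,\lambda]$, so that $P_0$ projects onto $\ker A$.

Let $B$ be the closed ball of radius $R\in(0,\infty]$ about $x^\dagger$. We use one of the following assumptions, with $g$ defined on the ball in question.

**(A1)** *Range condition.* For all $x\in B$ and $h\in X$,
$$\|(H(x)-A)h\|\le\omega\|Ah\|.$$

**(A2)** *Lipschitz range condition.* $R<\infty$ and, for all $x\in B$ and $h\in X$,
$$\|(H(x)-A)h\|\le L\|x-x^\dagger\|\,\|Ah\|.$$
This implies (A1) with $\omega=LR$.

**(A3)** *Tangential cone condition* [8]. $R<\infty$ and, for all $x,x'$ within distance $3R$ of $x^\dagger$,
$$\|g(x')-g(x)-H(x)(x'-x)\|\le\frac\omega6\|g(x')-g(x)\|.\tag{2.1}$$

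The customary hypothesis for rates is $H(x)=Q(x,x')H(x')$ with $\|I-Q(x,x')\|\le L\|x-x'\|$; see [7,16]. It implies (A2).

We put both inner iterations in symmetric form. For GMRES, let $\mathcal H(x)=H(x)$. For CG, use the familiar augmented operator (compare [14])

$$\mathcal H(x)(h,w)=(H(x)^*w,\;H(x)h)\quad\text{on }X\oplus Y.$$

Here $X$ and $Y$ are regarded as subspaces, and $P_\lambda$ is extended by zero on $Y$. Write $\mathcal H_n=\mathcal H(x_n)$ and $\mathcal A=\mathcal H(x^\dagger)$.

In the CG case, each of $K_{2j}(\mathcal H_n,b_n)$ and $K_{2j+1}(\mathcal H_n,b_n)$ is the direct sum of $K_j(H_n^*H_n,H_n^*b_n)$ and a subspace of $Y$. The squared residual of $(v,w)$ is $\|b_n-H_nv\|^2+\|H_n^*w\|^2$. Hence $v_n$ is also a first accepted GMRES iterate for $\mathcal H_n$.

In both cases we can therefore write

$$v_n=q_n(\mathcal H_n)b_n,\qquad p_n(t)=1-tq_n(t).$$

For CG the polynomial $p_n$ is even. Thus in both cases $p_n(\mathcal A)$ maps $X$ to $X$ and commutes there with $|A|$ and $P_\lambda$. The range of $P_\lambda$ lies in the spectral subspace of $\mathcal A$ for $[-\lambda,\lambda]$. This fact and self-adjointness give

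$$\|P_\lambda f(\mathcal A)\|\le\max_{|t|\le\lambda}|f(t)|,\qquad 
\|P_\lambda(\mathcal H(x)-\mathcal A)\|=\|(H(x)-A)P_\lambda\|\tag{2.2}$$

for continuous $f$.

## 3. Properties of the algorithm

The first lemma bounds a truncated GMRES step by any vector whose residual is slightly below the tolerance. The norm identity for nilpotent operators in its proof is classical [4].

**Lemma 3.1.** *Let $T$ be bounded and self-adjoint, let $\beta=\|b\|>0$, and suppose that $\|b-Tz\|\le(\eta-c_0)\beta$. Then GMRES reaches any relative tolerance in $[\eta,\bar\eta]$ after $k\le C\|T\|\|z\|/\beta$ steps. The first accepted iterate $v$ is unique, and $v=q(T)b$ for a unique $q$ of degree less than $k$. With $p(t)=1-tq(t)$,*

$$\|Tv\|\le\beta,\qquad \|v\|\le C\|z\|,\qquad |p(t)|\le e^{C(\theta+\theta^2)}\quad\Big(t\in\mathbb C,\ \theta=\frac{|t|\|z\|}{\beta}\Big).\tag{3.1}$$

**Proof.** Put $\xi=b-Tz$. For odd $j$, the polynomial $\pi(t)=\sin(j\arcsin t)/(jt)$ has degree $j-1$ and satisfies $\pi(0)=1$. On $[-1,1]$ we have $|\pi(t)|\le1$ and $|t\pi(t)|\le1/j$. The residual after $j-1$ steps is therefore at most $\|\xi\|+\|T\|\|z\|/j$. Since $\|T\|\|z\|\ge(1-\eta)\beta$, the bound on $k$ follows.

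Let $r$ be the residual at step $k-1$, and put $\rho=\|r\|>\eta\beta$. The space $K=K_k(T,b)$ has dimension $k$, because the residual decreases at step $k$. For $u=f(T)b\in K$ with $\deg f<k$, define

$$\ell(u)=f(0),\qquad Du=f_1(T)b,\qquad f_1(t)=\frac{f(t)-f(0)}t.$$

Then $D$ is nilpotent on $K$, and

$$u=\ell(u)b+TDu.\tag{3.2}$$

Since $r\perp TK_{k-1}(T,b)$, we have $\ell(u)=\langle u,r\rangle/\rho^2$. Hence $\|\ell\|\le1/\rho$.

Let $\psi(u)=\langle u,z\rangle+\langle Du,\xi\rangle$. By (3.2) and symmetry, $\langle Du,b\rangle=\psi(u)-\ell(u)\langle b,z\rangle$. Consequently

$$\langle Du,u'\rangle-\langle u,Du'\rangle
=\ell(u')\langle Du,b\rangle-\ell(u)\langle Du',b\rangle
=\ell(u')\psi(u)-\ell(u)\psi(u').$$

Since $\operatorname{tr}D^2=0$, the Frobenius norms satisfy

$$2\|D\|_F^2=\|D-D^*\|_F^2\le2\|\ell\|^2\|\psi\|^2 .$$

Thus $\rho\|D\|\le\|z\|+\|\xi\|\|D\|$, which gives $\|D\|\le\|z\|/(c_0\beta)$.

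Taking the inner product of (3.2) with $u$ yields

$$\|u\|^2=\ell(u)\big(\langle z,Tu\rangle+\langle\xi,u\rangle\big)+\langle Du,Tu\rangle .$$

As $\|\xi\|/\rho\le1-c_0$, it follows that $\|u\|\le C\|z\|\|Tu\|/\beta$ on $K$. In particular, $v$ is unique. The vector $Tv$ is an orthogonal projection of $b$, so $\|Tv\|\le\beta$ and $\|v\|\le C\|z\|$. Moreover,

$$|p'(0)|=|\ell(v)|\le C\|z\|/\beta,\qquad |p''(0)|=2|\ell(Dv)|\le C\|z\|^2/\beta^2 .$$

All zeros of $p$ are real. Otherwise a factor $(1-at)(1-\bar at)$ with $a\notin\mathbb R$ could be replaced by $(1-t\operatorname{Re}a)^2$ without increasing the residual, contrary to uniqueness. Write $p(t)=\prod(1-a_it)$ with real $a_i$. Then $\sum a_i=-p'(0)$ and $\sum a_i^2=p'(0)^2-p''(0)$. The inequality $|1-s|\le\exp(-\operatorname{Re}s+|s|^2/2)$ completes the proof. ∎

Next we show that the cone condition implies the range condition up to a term proportional to $\|A(x-x^\dagger)\|$.

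**Lemma 3.2.** *Suppose that (2.1) holds within distance $2R<\infty$ of $x^\dagger$, with $\omega\le3$. Then, with $\kappa=\omega/R$,*

$$\|(H(x)-A)h\|\le\omega\|Ah\|+\kappa\|A(x-x^\dagger)\|\,\|h\|\qquad(x\in B,\ h\in X).\tag{3.3}$$

*If (2.1) holds on all of $X$, then (A1) holds with $R=\infty$.*

**Proof.** Put $c=\omega/6$ and

$$G(x)=g(x)-y-A(x-x^\dagger).$$

Inequality (2.1), based at $x^\dagger$, gives $\|G(x')\|\le2c\|A(x'-x^\dagger)\|$. Let $\|h\|=R$ and $a=\|A(x-x^\dagger)\|$. Then

$$\|g(x+h)-g(x)-Ah\|\le2c(\|Ah\|+2a),$$

so $\|g(x+h)-g(x)\|\le2\|Ah\|+2a$. Now (2.1), based at $x$, gives $\|(H(x)-A)h\|\le4c\|Ah\|+6ca$. Homogeneity in $h$ proves (3.3). For the last assertion, let $R\to\infty$. ∎

For the rest of this section we assume (3.3), with $\kappa=0$ under (A1) or (A2), and

$$\omega\le\min\{c_0/12,\ (1-\bar\eta)/60\}.\tag{3.4}$$

Put $\omega_n=L\|e_n\|$ under (A2), and $\omega_n=\omega$ otherwise. If $x_n\in B$, then (3.3) holds with $\omega_n$ in place of $\omega$ on the segment from $x^\dagger$ to $x_n$. Integration gives $\|G(x)\|\le2\omega\|A(x-x^\dagger)\|$ on $B$, and

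$$b_n=Ae_n-G(x_n)+(y^\delta-y),\qquad \|G(x_n)\|\le2\omega_n\|Ae_n\|.\tag{3.5}$$

In particular,

$$\|Ae_n\|\le\tfrac32(\beta_n+\delta),\qquad \beta_n\le\delta+2\|Ae_n\|.\tag{3.6}$$

We call $\sigma>0$ an *admissible scale for step $n$* if $\|AP_\sigma e_n\|\le c_0\beta_n$.

**Lemma 3.3.** *Let $x_n\in B$ and $\beta_n>\tau\delta$.*

*(i) The step is well defined, takes at most $C\|H_n\|\|e_n\|/\beta_n$ inner iterations, and satisfies $\|e_{n+1}\|\le C\|e_n\|$.*

*(ii) If $\sigma$ is admissible, the step takes at most $C\|H_n\|/\sigma$ inner iterations, $\|v_n\|\le C\beta_n/\sigma$, and $|p_n(t)|\le C$ for complex $|t|\le3\sigma$.*

*(iii) If $x_{n+1}\in B$, then $\beta_{n+1}\le\gamma^2\beta_n$.*

**Proof.** By (3.6), $\|Ae_n\|\le3\beta_n$. Take $z=e_n$ for (i). For (ii) take $z=(I-P_\sigma)e_n$, so that $\|z\|\le3\beta_n/\sigma$. In either case (3.3) gives $\|(H_n-A)z\|\le6\omega\beta_n$. By (3.4) and (3.5),

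$$\|b_n-H_nz\|\le\delta+12\omega\beta_n+c_0\beta_n\le(\eta-2c_0)\beta_n.\tag{3.7}$$

Lemma 3.1 now proves (i) and (ii).

For (iii), note that $\kappa\|v_n\|\le2\omega$. Then (3.3) and $\|H_nv_n\|\le\beta_n$ give $\|Av_n\|\le3\beta_n$. On the segment from $x_n$ to $x_{n+1}$ we therefore have $\|A(x-x^\dagger)\|\le6\beta_n$ and $\|(H(x)-A)v_n\|\le15\omega\beta_n$. Hence $\beta_{n+1}\le(\bar\eta+30\omega)\beta_n\le\gamma^2\beta_n$. ∎

**Remark 3.4.** Parts (i) and (iii) control the final steps. For each $\Lambda\ge\tau$ there is a constant $C_\Lambda$ with the following property. If $\beta_m\le\Lambda\delta$ and $C_\Lambda\|e_m\|\le R$, then $N-m\le C_\Lambda$ and $\|e_n\|\le C_\Lambda\|e_m\|$ for $m\le n\le N$.

The next lemma shows that, below an admissible scale, the nonlinear step is close to a polynomial in the fixed operator $\mathcal A$. Define the defect

$$\zeta_n=e_{n+1}-p_n(\mathcal A)e_n .$$

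**Lemma 3.5.** *Let $x_n\in B$ and $\beta_n>\tau\delta$. Let $\sigma$ be admissible and put $d=\beta_n/\sigma$. Then, for $0\le\lambda\le\sigma$,*

$$\|P_\lambda\zeta_n\|\le C\Big(\omega_nd\,\frac\lambda\sigma+\kappa d^2+\frac{\delta+\|P_\lambda G(x_n)\|}\sigma\Big).\tag{3.8}$$

**Proof.** Put $\Delta=H_n-A$. We have $\|\Delta h\|\le\omega_n\|Ah\|+3\kappa\beta_n\|h\|$, and therefore also $\|\Delta h\|\le2\omega_n\|H_nh\|+6\kappa\beta_n\|h\|$.

Write $\mathcal H_n-\mathcal A=M+M^*$, where $M=\Delta/2$ for GMRES and $M(h,w)=(0,\Delta h)$ for CG. After complexification, the two inequalities give

$$\|M(\mathcal A\pm i\sigma)^{-1}\|+\|M(\mathcal H_n\pm i\sigma)^{-1}\|\le C(\omega_n+\kappa d).$$

Let $U=(\mathcal H_n-i\sigma)(\mathcal H_n+i\sigma)^{-1}$, and define $U_0$ from $\mathcal A$ in the same way. These operators are unitary, and

$$U-U_0=2i\sigma(\mathcal H_n+i\sigma)^{-1}(M+M^*)(\mathcal A+i\sigma)^{-1}.$$

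Thus $\|U-U_0\|\le C(\omega_n+\kappa d)$.

Let $f\in C^4(\mathbb R)$ be supported in $[-2,2]$, and put $f_1(t)=(f(t)-f(0))/t$. As a function of $(t-i)/(t+i)$ on the unit circle, $f_1$ has $C^3$ norm at most $C\|f\|_{C^4}$. Its Fourier series and the inequality $\|U^j-U_0^j\|\le|j|\|U-U_0\|$ give

$$\|f_1(\mathcal H_n/\sigma)-f_1(\mathcal A/\sigma)\|\le C\|f\|_{C^4}(\omega_n+\kappa d).$$

Now

$$f(\mathcal H_n/\sigma)-f(\mathcal A/\sigma)=\frac{\mathcal H_n-\mathcal A}{\sigma}f_1(\mathcal H_n/\sigma)+\frac{\mathcal A}\sigma\big(f_1(\mathcal H_n/\sigma)-f_1(\mathcal A/\sigma)\big).$$

By (2.2), $\|P_\lambda(\mathcal H_n-\mathcal A)\|\le\omega_n\lambda+3\kappa\beta_n$ and $\|P_\lambda\mathcal A\|\le\lambda$. Hence

$$\|P_\lambda(f(\mathcal H_n/\sigma)-f(\mathcal A/\sigma))\|\le C\|f\|_{C^4}(\omega_n\lambda/\sigma+\kappa d).\tag{3.9}$$

Fix a smooth function $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Put $f(t)=\chi(t)\,\sigma q_n(\sigma t)$. Lemma 3.3(ii) and Cauchy's estimates give $\|f\|_{C^4}\le C$. Since $\chi(\mathcal H_n/\sigma)v_n=\sigma^{-1}f(\mathcal H_n/\sigma)b_n$, we have

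$$P_\lambda\big(v_n-q_n(\mathcal A)b_n\big)=P_\lambda\big(\chi(\mathcal A/\sigma)-\chi(\mathcal H_n/\sigma)\big)v_n+\sigma^{-1}P_\lambda\big(f(\mathcal H_n/\sigma)-f(\mathcal A/\sigma)\big)b_n.$$

By (3.9) and $\|v_n\|\le Cd$, this vector has norm at most $Cd(\omega_n\lambda/\sigma+\kappa d)$.

Finally, (3.5) gives

$$\zeta_n=\big(q_n(\mathcal A)b_n-v_n\big)+q_n(\mathcal A)\big(G(x_n)-(y^\delta-y)\big).$$

On $[-\lambda,\lambda]$ we have $|q_n|\le C/\sigma$ and $|q_n-q_n(0)|\le C\lambda/\sigma^2$. After projection by $P_\lambda$, the last term is therefore bounded by

$$C\big(\delta+\|P_\lambda G(x_n)\|\big)/\sigma+C\lambda\|G(x_n)\|/\sigma^2 .$$

Since $\|G(x_n)\|\le6\omega_n\beta_n$, this proves (3.8). ∎

**Lemma 3.6.** *Suppose that, for each $j<n$, we have $x_j\in B$, $\beta_j>\tau\delta$ and an admissible scale $\sigma_j$. Suppose also that $\sigma_j\le\gamma\sigma_{j-1}$ for $1\le j<n$. Then, for $S\in\{I,A\}$ and $0\le\lambda\le\sigma_{n-1}$,*

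$$\|SP_\lambda e_n\|\le C\Big(\|SP_\lambda e_0\|+\sum_{j<n}\|SP_\lambda\zeta_j\|\Big).$$

**Proof.** Since $p_j(0)=1$, Lemma 3.3(ii) and the Schwarz lemma give $|p_j|\le1+C\lambda/\sigma_j$ on $[-\lambda,\lambda]$. As $p_j(\mathcal A)$ commutes with $P_\lambda$ and $|A|$,

$$\|SP_\lambda e_{j+1}\|\le(1+C\lambda/\sigma_j)\|SP_\lambda e_j\|+\|SP_\lambda\zeta_j\|.$$

The product of the factors is bounded, because $\sum_{j<n}\lambda/\sigma_j\le1/(1-\gamma)$. ∎

## 4. Convergence analysis

### 4.1. Optimal rates and global convergence

As in the linear theory [13], we split the error at a spectral threshold.

**Theorem 4.1.** *There are $\omega_0>0$ and $C_*$, depending only on $\eta,\bar\eta,\tau$, with the following property. Suppose that $C_*\|e_0\|\le R$, that $\|P_se_0\|\le\varphi(s)$ for all $s>0$, and that one of the following holds.*

*(a) For some $\mu\in[0,1)$, the function $\varphi$ is positive and nondecreasing, $\varphi(s)/s^\mu$ is nonincreasing, and (A1) holds with $\omega\le(1-\mu)\omega_0$.*

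*(b) $\varphi(s)=\Omega s$, and (A2) holds with $LR\le\omega_0$ and $L\sqrt{\Omega\|Ae_0\|}\le\omega_0$.*

*Then Algorithm 2.1 is well defined, its iterates stay in $B$, and $\beta_{n+1}\le\gamma^2\beta_n$ for $n<N$. Every iterate satisfies*

$$\|x_n-x^\dagger\|\le C_*\inf_{s>0}\Big(\varphi(s)+\frac{\beta_n+\delta}s\Big).\tag{4.1}$$

**Proof.** Take $\omega_0$ small enough for (3.4), and set $\mu=1$ in case (b). If $e_0=0$, then $N=0$ and there is nothing to prove. Otherwise replace $\varphi$ by $\min\{\varphi,\|e_0\|\}$, which preserves both monotonicity properties.

We may assume $\delta>0$. Indeed, any finite part of a run with $\delta=0$ is also part of a run with the same data and any sufficiently small positive $\delta$.

Let $\Lambda\ge\max\{\tau,1/c_0\}$ be a constant to be fixed below, and let $m$ be the first index with $\beta_m\le\Lambda\delta$. The function $s\varphi(s)$ increases continuously from $0$ to $\infty$. For $n\le m$ we can thus define $t_n,\sigma_n,d_n$ by

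$$t_n=\max\{\beta_n,\Lambda\delta\}=\Lambda\sigma_n\varphi(\sigma_n),\qquad d_n=t_n/\sigma_n=\Lambda\varphi(\sigma_n).$$

We prove by induction on $n\le m$ that

$$x_n\in B,\qquad \|P_{\sigma_n}e_n\|\le c_0d_n.\tag{4.2}$$

If (4.2) holds and $n<m$, then $\sigma_n$ is admissible. By (3.6), statement (4.2) also implies

$$\|e_n\|\le c_0d_n+\|Ae_n\|/\sigma_n\le4d_n\le4\Lambda\|e_0\|.\tag{4.3}$$

For $n=0$, (4.2) follows from $\varphi(\sigma_0)=d_0/\Lambda$. Suppose it holds for all $j<n$. Lemma 3.3(i) and (4.3) give $x_n\in B$, provided $C_*$ is a sufficiently large multiple of $\Lambda$. Hence $\beta_{j+1}\le\gamma^2\beta_j$ for $j<n$.

Since $\varphi(s)/s$ is nonincreasing, we obtain $\sigma_j\le\gamma\sigma_{j-1}$ for $1\le j<n$. Also $\sigma_n\le\sigma_{n-1}$. Therefore, for $j<n$,

$$\frac{\sigma_n}{\sigma_j}\le\gamma^{n-1-j},\qquad d_j\le d_n\Big(\frac{\sigma_j}{\sigma_n}\Big)^\mu,\qquad \frac\delta{\sigma_j}\le\frac{d_n}\Lambda\,\frac{\sigma_n}{\sigma_j}.$$

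Here $\kappa=0$. Integrating the second relation in (2.2) along the segment from $x^\dagger$ to $x_j$ gives

$$\|P_\lambda G(x_j)\|\le\omega_j\lambda\|e_j\|\le4\omega_j\lambda d_j.$$

Lemmas 3.5 and 3.6, with $\lambda=\sigma_n$, now yield

$$\begin{aligned}
\|P_{\sigma_n}e_n\|&\le C\Big(\varphi(\sigma_n)+\sum_{j<n}\Big(\omega_jd_j\frac{\sigma_n}{\sigma_j}+\frac\delta{\sigma_j}\Big)\Big)\\
&\le C_1d_n\Big(\frac1\Lambda+\sum_{j<n}\omega_j\gamma^{(1-\mu)(n-1-j)}\Big).
\end{aligned}\tag{4.4}$$

The constant $C_1$ does not depend on $\Lambda$. Fix $\Lambda$ so that $C_1/\Lambda\le c_0/2$.

In case (a), the last sum is at most $\omega/(1-\gamma^{1-\mu})\le\omega_0/(1-\gamma)$.

In case (b), we have $d_j^2\le\Lambda\Omega\beta_j$. Also $\beta_0\le C\|Ae_0\|$, by (3.6) and $\delta<\beta_0/\tau$. The sum is then at most

$$4L\sum_{j<n}\sqrt{\Lambda\Omega\beta_j}\le CL\sqrt{\Omega\|Ae_0\|}\le C\omega_0 .$$

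In both cases a sufficiently small $\omega_0$ makes (4.4) at most $c_0d_n$. This proves (4.2).

If $s\ge\sigma_n$, then $d_n\le\Lambda\varphi(s)$. If $s<\sigma_n$, then $d_n\le t_n/s$. Thus (4.3) proves (4.1) for $n\le m$. The residuals decrease geometrically, so $m$ is finite, and $t_m=\Lambda\delta$. Remark 3.4 covers the remaining iterates. ∎

**Corollary 4.2 (optimal order).** *Assume (1.2) with $0<\mu\le1$, and let the hypotheses of Theorem 4.1 hold with $\varphi(s)=\Omega s^\mu$. This is the case if (A2) holds on some ball and $\Omega$ is sufficiently small. Then, for every $\delta>0$,*

$$\|x_N-x^\dagger\|\le C\,\Omega^{\frac1{1+\mu}}\,\delta^{\frac\mu{1+\mu}}.\tag{4.5}$$

*The total number of inner iterations is at most $C\|A\|(\Omega/\delta)^{1/(1+\mu)}$.*

**Proof.** Condition (1.2) gives $\|P_se_0\|\le\Omega s^\mu$ and $\|e_0\|\le\|A\|^\mu\Omega$. Under (A2), the hypotheses are met by first decreasing $R$ and then $\Omega$. Estimate (4.5) follows from (4.1), since $\beta_N\le\tau\delta$.

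For the count, use $\|H_n\|\le2\|A\|$ and the notation of the preceding proof. By Lemma 3.3(ii), the steps $n<m$ cost at most $C\|A\|/\sigma_m$ in total. By Lemma 3.3(i) and Remark 3.4, the remaining steps cost at most $C\|A\|d_m/\delta\le C\|A\|/\sigma_m$. Finally, $\delta=\sigma_m\varphi(\sigma_m)\le\Omega\sigma_m^{1+\mu}$. ∎

**Corollary 4.3 (global convergence).** *Suppose that (A1) or (2.1) holds on all of $X$ with $\omega\le\omega_0/2$. For any $x_0$, let $x^*$ be the solution nearest to $x_0$. If $\delta=0$, the iterates reach $x^*$ or converge to it. For noisy data, $x_N\to x^*$ as $\delta\to0$.*

**Proof.** By Lemma 3.2, (A1) holds with $R=\infty$. Thus $g$ is invariant under translation by $\ker A$. The bound $\|G(x)\|\le2\omega\|A(x-x^\dagger)\|$ then shows that the solution set is $x^\dagger+\ker A$. We may therefore take $x^\dagger=x^*$ without changing $A$, and then $P_0e_0=0$.

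If $e_0\ne0$, apply Theorem 4.1(a) with $\mu=1/2$ and

$$\varphi(s)=\sup_{t\ge1}t^{-1/2}\|P_{ts}e_0\|.$$

This function has the required monotonicity properties and tends to zero as $s\to0$. ∎

### 4.2. Local convergence under the tangential cone condition

Under (A3), the terms $\kappa d^2$ in (3.8) must be summed. We do this with a square-summable envelope of the spectral components, in the spirit of the frequency envelopes of [17].

**Theorem 4.4.** *There are $\omega_1>0$ and $C_*$, depending only on $\eta,\bar\eta,\tau$, with the following property. Suppose that (A3) holds with $\omega\le\omega_1$ and that $C_*\|e_0\|\le R$.*

*(i) Algorithm 2.1 is well defined, $\|e_n\|\le C_*\|e_0\|$, and $\beta_{n+1}\le\gamma^2\beta_n$ for $n<N$.*

*(ii) If $\delta=0$, the iterates reach a solution of (1.1) or converge to one.*

*(iii) Every sequence of outputs for positive noise levels $\delta_i\to0$ has a subsequence converging in norm to a solution.*

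**Proof.** (i) Take $\omega_1$ small enough for (3.4). For $l\in\mathbb Z$, put $Q_l=P_{\gamma^l}$ and $a_l(h)=\gamma^{-l}\|AQ_lh\|$. The spectral theorem gives

$$\gamma\|(Q_l-Q_{l+1})h\|\le a_l(h)\le\|Q_lh\|,\qquad \sum_la_l(h)^2\le\frac{\|h\|^2}{1-\gamma^2}.\tag{4.6}$$

Let $\Lambda\ge\tau$ be a constant to be fixed, and let $m\le\infty$ be the first index with $\beta_m\le\Lambda\delta$. Put $l_{-1}=-\infty$. For $j<m$, let $l_j$ be the least integer greater than $l_{j-1}$ such that $\sigma_j=\gamma^{l_j}$ is admissible for step $j$. This integer exists: small scales are always admissible, and for $j=0$ large scales are not, by (3.6). Define

$$d_j=\beta_j/\sigma_j,\qquad \alpha_l^n=\max\{a_l(e_j):j\le n,\ l_{j-1}\le l\},\qquad E_n=\|\alpha^n\|_{\ell^2}.$$

We show by induction on $n\le m$ that $E_n$ and $\|e_n\|$ are bounded by fixed multiples of $\|e_0\|$. For $n=0$ this follows from (4.6). Assume it for the indices below $n$. For large $C_*$, Lemma 3.3 gives $x_n\in B$ and $\beta_{j+1}\le\gamma^2\beta_j$ for $j<n$. Write $\alpha=\alpha^{n-1}$ and $E=E_{n-1}$.

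For $j<n$, either $l_j=l_{j-1}+1$ or the scale $\gamma^{l_j-1}$ is not admissible. In the first case $d_j\le\gamma d_{j-1}$, and in the second $d_j\le C\alpha_{l_j-1}$. Hence

$$\sum_{j<n}d_j^2\le CE^2.\tag{4.7}$$

To estimate $P_\lambda G(x_j)$, integrate $G'=H-A$ along the polygon that starts at $x_j$ and passes through the points $x^\dagger-Q_le_j$, $l\ge l_j$. These points tend to $x^\dagger-P_0e_j$, where $G$ vanishes.

By (2.2) and (3.3), the first side contributes at most $3d_j(\omega\lambda+3\kappa\beta_j)$. On the side with direction $h=(Q_l-Q_{l+1})e_j$ we have

$$\|h\|\le\alpha_l/\gamma,\qquad \|Ah\|\le\gamma^l\alpha_l,\qquad\|A(x-x^\dagger)\|\le\gamma^l\alpha_l .$$

Applying (3.3) both directly and through (2.2) bounds the contribution of this side by

$$C\big(\omega\min\{\lambda,\gamma^l\}\alpha_l+\kappa\gamma^l\alpha_l^2\big).$$

Lemma 3.5 therefore gives, for $0\le\lambda\le\sigma_j$,

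$$\|P_\lambda\zeta_j\|\le C(\omega F_j(\lambda)+V_j),\tag{4.8}$$

where

$$F_j(\lambda)=\frac1{\sigma_j}\Big(\lambda d_j+\sum_{l\ge l_j}\min\{\lambda,\gamma^l\}\alpha_l\Big),\qquad 
V_j=\frac\delta{\sigma_j}+\kappa d_j^2+\kappa\sum_{l\ge l_j}\gamma^{l-l_j}\alpha_l^2 .$$

The $l_j$ are increasing integers, and $\delta/\sigma_{n-1}\le d_{n-1}/\Lambda$. Summing geometric series and using (4.7), we get

$$\sum_{j<n}V_j\le C(E/\Lambda+\kappa E^2),\tag{4.9}$$

$$\sum_{j<n,\ l_j\le i}F_j(\gamma^i)\le\sum_{j<n,\ l_j\le i}\gamma^{i-l_j}d_j+C\sum_l\gamma^{|i-l|}\alpha_l.\tag{4.10}$$

By Young's inequality, the right side of (4.10) has $\ell^2$ norm in $i$ at most $CE$.

Let $i_j$ be the least $i\ge l_j$ with $\omega F_j(\gamma^i)\le V_j$, and put $u_j=Q_{i_j}\zeta_j$. If there is no such $i$, put $i_j=\infty$ and $u_j=0$. By (4.8), $\|u_j\|\le CV_j$. Considering $i<i_j$ and $i\ge i_j$ separately gives

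$$a_i(\zeta_j)\le C\omega F_j(\gamma^i)+a_i(u_j)\qquad(i\ge l_j).$$

Apply Lemma 3.6 with $S=A$ to each iterate occurring in the definition of $\alpha_i^n$. This yields

$$\alpha_i^n\le C\Big(a_i(e_0)+\sum_{j<n,\ l_j\le i}a_i(\zeta_j)\Big).$$

Taking $\ell^2$ norms and using (4.6), (4.9) and (4.10), we obtain

$$E_n\le C_2\big(\|e_0\|+(\omega+1/\Lambda)E+\kappa E^2\big).$$

Here $C_2$ is independent of $\Lambda$ and $C_*$, and we take it large enough that $E_0\le C_2\|e_0\|$. Choose $\Lambda$ and $\omega_1$ with $C_2(2\omega_1+1/\Lambda)\le1/2$, and take $C_*\ge2C_2$. If $E\le2C_2\|e_0\|$, then $\kappa E\le\omega$, and so $E_n\le2C_2\|e_0\|$.

It remains to bound $e_n$. Since $p_j(0)=1$, we have $P_0(e_{j+1}-e_j)=P_0\zeta_j$. Thus (4.8) and (4.9) give

$$\sum_{j<n}\|P_0(e_{j+1}-e_j)\|\le C\|e_0\|.\tag{4.11}$$

By (4.6) and (3.6),

$$\|(I-P_0)e_n\|\le C\Big(\sum_{l\ge l_{n-1}}(\alpha_l^n)^2\Big)^{1/2}+3d_{n-1}.\tag{4.12}$$

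Hence $\|e_n\|\le C\|e_0\|$ with a constant independent of $C_*$, which closes the induction. Remark 3.4 covers the steps after $m$.

(ii) Suppose the run is infinite. The sequences $\alpha^n$ increase to an element of $\ell^2$. Moreover $l_n\to\infty$, and $d_n\to0$ by (4.7). By (4.11) and (4.12), $x_n$ converges. The limit is a solution because $\beta_n\to0$.

(iii) Denote the iterates for $\delta_i$ by $x_n^i$ and the stopping index by $N_i$. We construct a limiting run by taking successive subsequences.

Suppose that $N_i\ge n$ and $x_n^i\to\bar x_n$. If $g(\bar x_n)=y$, end the construction. Otherwise $N_i>n$ for large $i$. Lemma 3.1, with $z=x^\dagger-x_n^i$, shows that the step polynomials have bounded degrees and coefficients. Along a subsequence they converge, and then $x_{n+1}^i\to\bar x_{n+1}$. If the construction does not end, pass to a diagonal subsequence.

Each limiting step has relative linear residual at most $\bar\eta$, and its residual polynomial is even in the CG case. It also inherits (3.1) for every $z$ whose relative residual in the limiting equation is at most $\eta-2c_0$, because such a $z$ satisfies the hypothesis of Lemma 3.1 for large $i$. In view of (3.7), these are the only properties of the inner iteration used in the estimates for (i) and (ii). Hence $\bar x_n$ reaches or converges to a solution $x^*\in B$.

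Given a small $\varepsilon>0$, fix $n$ with $\|\bar x_n-x^*\|<\varepsilon$. Part (i) used (2.1) only within distance $2R$ of the solution. It therefore applies with $x^*$ and $x_n^i$ in place of $x^\dagger$ and $x_0$. For large $i$ it gives $\|x_{N_i}^i-x^*\|\le C_*\varepsilon$. ∎

## 5. Examples

The following two families of symmetric equations in $\mathbb R^2$ apply to both inner iterations and to all parameters allowed in Algorithm 2.1. In each family,

$$x=(u,w),\qquad x^\dagger=0,\qquad y^\delta=y=0,\qquad A=\operatorname{diag}(1,\varepsilon),\qquad x_0=(a,0),$$

where $a>0$ is small and fixed and $0<\varepsilon\le1$. Thus (1.2) holds for every $\mu$ with $\Omega=a$.

**Example 5.1 (the local cone condition gives no uniform rate).** Let

$$g(u,w)=(t,\ \varepsilon w-t^2/2),\qquad t=\frac u{1+w}.$$

The only zero is $0$, and

$$g(x')-g(x)-H(x)(x'-x)=(t'-t)\Big[\Big(1,-\frac{t+t'}2\Big)-\frac{1+w'}{1+w}(1,-t)\Big].$$

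Near $0$, the norm of this vector is at most $C\|x'-x\|\|g(x')-g(x)\|$. So Theorem 4.4 applies uniformly in $\varepsilon$, and $\|x_n\|\le C_*a$.

For $\varepsilon=0$, the Jacobian is $(1+w)^{-1}(1,-t)(1,-t)^{\mathsf T}$. If $t\neq0$, the first inner iterate has relative residual at most $|t|/2<\eta$. It increases $w$ by

$$\frac{(1+w)t^2}{2(1+t^2)}\quad\text{for GMRES},\qquad \frac{(1+w)t^2(1+t^2/2)}{(1+t^2)^2}\quad\text{for CG}.$$

Both quantities exceed $t^2/4$ when $a$ is small.

Fix $0<\delta<a/\tau$. For small $\varepsilon>0$, all nonterminal iterates lie in the compact set $\{\|x\|\le C_*a,\ |t|\ge\tau\delta/2\}$. By continuity, for sufficiently small $\varepsilon$ every step from this set uses one inner iteration and increases $w$ by at least $t^2/5$. The first step has $t=a$, so

$$\|x_N-x^\dagger\|\ge a^2/5 .$$

This lower bound is independent of $\delta$. Hence (A3) cannot replace the range condition in Corollary 4.2.

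**Example 5.2 (saturation).** Let

$$g(u,w)=\big(u(1+2\varepsilon w),\ \varepsilon(w+u^2)\big).$$

Then (A2) holds with $L=3$. We have $b_0=-(a,\varepsilon a^2)$, and both $H_0b_0$ and $H_0^2b_0$ equal $-(a,2\varepsilon a^2)+O(\varepsilon^2)$ as $\varepsilon\to0$.

The first inner iterate is $(1+O(\varepsilon^2))b_0$ for GMRES and $(1+O(\varepsilon^2))H_0b_0$ for CG. Its relative residual is $O(\varepsilon)$, so it is accepted. Therefore

$$x_1=(0,-j\varepsilon a^2)+O(\varepsilon^2),\qquad \beta_1=O(\varepsilon^2),$$

with $j=1$ for GMRES and $j=2$ for CG. Take $\delta$ to be a sufficiently large fixed multiple of $\varepsilon^2$. Then $N=1$ and the error has exact order $\sqrt\delta$. Thus the uniform estimate (4.5) fails for every $\mu>1$.

## 6. Conclusion

Under the range and smallness conditions of Theorem 4.1, truncating the Krylov iteration is the only safeguard a full Newton step needs. With the discrepancy principle, Newton–CG and symmetric Newton–GMRES then attain the optimal order for $0<\mu\le1$, and this range is the largest for which a uniform bound holds. Under the local tangential cone condition with a small constant, convergence persists but uniform rates do not. We have not determined the largest permissible nonlinearity constants, or whether (A1) alone suffices at $\mu=1$.

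## References

[1] D. Calvetti, B. Lewis, L. Reichel, On the regularizing properties of the GMRES method, Numer. Math. 91 (2002) 605–625.

[2] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[3] H.W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, 1996.

[4] I.C. Gohberg, M.G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, 1970.

[5] M. Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, 1995.

[6] M. Hanke, Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems, Numer. Funct. Anal. Optim. 18 (1997) 971–993.

[7] M. Hanke, The regularizing Levenberg–Marquardt scheme is of optimal order, J. Integral Equations Appl. 22 (2010) 259–283.

[8] M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995) 21–37.

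[9] T.K. Jensen, P.C. Hansen, Iterative regularization with minimum-residual methods, BIT 47 (2007) 103–120.

[10] Q. Jin, On the order optimality of the regularization via inexact Newton iterations, Numer. Math. 121 (2012) 237–260.

[11] M. Kilmer, G.W. Stewart, Iterative regularization and MINRES, SIAM J. Matrix Anal. Appl. 21 (1999) 613–628.

[12] A. Lechleiter, A. Rieder, Towards a general convergence theory for inexact Newton regularizations, Numer. Math. 114 (2010) 521–548.

[13] A.S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys. 26 (2) (1986) 7–16.

[14] C.C. Paige, M.A. Saunders, LSQR: an algorithm for sparse linear equations and sparse least squares, ACM Trans. Math. Softw. 8 (1982) 43–71.

[15] A. Rieder, On the regularization of nonlinear ill-posed problems via inexact Newton iterations, Inverse Problems 15 (1999) 309–327.

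[16] A. Rieder, Inexact Newton regularization using conjugate gradients as inner iteration, SIAM J. Numer. Anal. 43 (2005) 604–622.

[17] T. Tao, Global regularity of wave maps I. Small critical Sobolev norm in high dimension, Int. Math. Res. Not. 2001 (6) 299–328.

[18] J. Wang, D. Zhu, The inexact-Newton via GMRES subspace method without line search technique for solving symmetric nonlinear equations, Appl. Numer. Math. 110 (2016) 174–189.
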